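\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ones}{\mathbf{1}}

\title{On Minimizing Perceived Harm\\ When Not Everyone Is Eligible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When people weight probabilities, a fixed amount of harm feels smallest if it is drawn by lot from a pool of about $\kappa$ people per unit, where $\kappa$ depends on the weighting function. This finding of Heidari, Barocas, Kleinberg and Levy assumes that anyone can bear any unit. We ask what happens when each unit can fall only on certain people, with at most one unit per person. Fix a common weighting function that is differentiable and strictly inverse S-shaped, and give everyone equal priority. If $\kappa$ is an integer, an optimal lottery can be found in polynomial time, even under an arbitrary matroid constraint. For every other $\kappa$, there is no polynomial-time approximation scheme unless P${}={}$NP. We also determine the worst-case gap of the convex relaxation over all matroids: it is attained by a single unit of harm. For Prelec functions of fixed curvature with $\kappa$ near an integer $K\ge2$, the best polynomial-time approximation ratio is $1+\Theta((\kappa-K)^2)$, unless P${}={}$NP. A parallel dichotomy holds for benefits.
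\end{abstract}

\section{Introduction}

A society that must impose a burden often has some freedom in deciding who is exposed to it. Heidari, Barocas, Kleinberg and Levy \cite{HBKL} study how this choice is perceived. In their model a policy gives person $i$ a probability $p_i$ of harm, the probabilities sum to a fixed total $r$, and the perceived harm is $\sum_i w(p_i)$ for an inverse S-shaped weighting function $w$. They show that an optimal policy forms a pool of people at equal risk and, with at most one exception, spares everyone else. The pool has roughly $\kappa r$ members, for a constant $\kappa$ determined by $w$. We call $\kappa$ the \emph{ideal pool size}.

\paragraph{An example: a draft that must fill posts.}
Their leading example is the military draft. An army, however, needs medics, interpreters and drivers, and each person qualifies for only some of these posts. The pool must be chosen so that every post can be filled, whichever way the lottery comes out. It now matters who is in the pool, and not only how large it is. Can a policymaker still find the lottery of least perceived harm?

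\paragraph{A stylized example.}
Suppose that $\kappa=2$ and that we need two medics and one driver. Three people can do either job, and ten others can only drive. Ignoring qualifications, we would give six people a risk of $1/2$ each. This is infeasible, because the three medics must carry a total risk of at least $2$. The best policy gives each medic a risk of $2/3$, tosses a coin between two drivers, and spares the other eight.

The recipe is to share risk evenly where people are scarce, and to form a pool of ideal size where they are plentiful. We show that this can always be done, and is optimal, when $\kappa$ is an integer. When $\kappa$ is not an integer, one might expect only a rounding error that disappears in a large population, as it does without eligibility constraints. Instead, the problem becomes hard even to approximate.

\paragraph{An interpretive analysis.}
Like \cite{HBKL}, we make no recommendation that perceived harm be minimized. Our results concern how far that objective can serve as a description of policy. They are worst-case statements, and they identify when a decision-maker with limited computation can be expected to reach the optimum.

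\paragraph{Plan of the paper.}
Section~\ref{sec:pw} summarizes the results and related work, and Section~\ref{sec:model} sets up the model. Harms are treated in Section~\ref{sec:harm} and benefits in Section~\ref{sec:benefit}. Section~\ref{sec:end} lists open questions.

\section{Probability Weighting and Eligibility}\label{sec:pw}

\paragraph{The ideal pool size.}
A person at risk $p$ perceives $w(p)/p$ for each unit of actual risk. This ratio is least at a single probability $\tau$, and we define $\kappa=1/\tau$. Table~\ref{tab} shows that this one number decides whether the problem is tractable.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
 & Equal priorities & Heterogeneous priorities\\\hline
$\kappa=1$ & polynomial time & polynomial time\\\hline
$\kappa\in\{2,3,\dots\}$ & polynomial time & hard to approximate\\\hline
$\kappa$ not an integer & hard to approximate & hard to approximate\\\hline
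\end{tabular}
\caption{Minimizing perceived harm, for a fixed $w$ as in Section~\ref{sec:model}. The algorithms work for all matroids. The hardness results hold for eligibility graphs of bounded degree.}\label{tab}
\end{table}

\paragraph{Implications.}
An integer $\kappa$ is a special case, so it matters how much is lost away from it. We show that any lottery for one unit of harm extends to any matroid with no greater loss relative to the convex relaxation (Theorem~\ref{thm:alg}). For Prelec functions with $\kappa$ near an integer $K\ge2$, this loss is of the smallest order that an efficient algorithm can guarantee, unless P${}={}$NP (Theorem~\ref{thm:near}).

\paragraph{Prior work.}
The objective and the unconstrained solution are from \cite{HBKL}. Risk sharing among agents with inverse S-shaped weighting has since been studied in \cite{GRW}, also without eligibility constraints.

For convex costs on a matroid, Fujishige \cite{F80,F05} showed that the lexicographically optimal base is a minimizer. The same allocation underlies egalitarian matching lotteries \cite{BM}. Our algorithm uses this decomposition and Edmonds' base packing theorem \cite{E65}. The added step is Lemma~\ref{lem:lift}, which handles the concave part of $w$. Udell and Boyd \cite{UB} use convex envelopes for general separable problems, with an additive error that grows with the number of constraints. Here we obtain the exact multiplicative gap.

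The closest dichotomy that we know is due to Bentert et al.\ \cite{B26}. They consider deleting the fewest edges of a graph so that no subgraph has density above a fixed rational target. That problem is polynomial when the target is half-integral or below $2/3$, and NP-hard otherwise. If each person is eligible for exactly two units, people are the edges of a graph, and asking whether all nonzero risks can equal $\tau$ is a question of their type with target $\kappa$. Our problem has a different boundary: $\kappa=3/2$ is hard, and so is every irrational $\kappa$. To reach these cases, our reduction forces the optimal pool to a risk slightly \emph{below} $\tau$.

\section{Behavioral Model}\label{sec:model}

There is a set $S$ of $n$ people, and there are $r\ge1$ units of harm. A bipartite \emph{eligibility graph} says who can bear each unit. An outcome assigns all units to distinct eligible people, and we assume that one exists. A policy is a lottery over outcomes, and its \emph{allocation} $p\in[0,1]^S$ lists each person's probability of harm. By integrality of the bipartite matching polytope, the allocations are exactly the vectors obtained by dividing each unit fractionally among its eligible people, with nobody receiving more than $1$ in total.

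The sets of people who can be harmed together are the bases of a transversal matroid. Our algorithms work for any matroid $M$ on $S$, given by an independence oracle. The allocations then form the base polytope
\[
P(M)=\{p\ge0:\ p(A)\le\rk(A)\text{ for all }A\subseteq S,\ p(S)=r\},
\]
where $p(A)=\sum_{i\in A}p_i$ and $r=\rk(S)$. A rational point of $P(M)$ can be written as a lottery over bases in polynomial time \cite{Sch}. For integer $r$, the model of \cite{HBKL} is the uniform matroid.

\paragraph{Perceived harm.}
Throughout, $w:[0,1]\to[0,1]$ is fixed, continuous and increasing, with $w(0)=0$ and $w(1)=1$. It is continuously differentiable on $(0,1)$, strictly concave on $[0,\ell]$ and strictly convex on $[\ell,1]$, where $0<\ell<1$. We write
\[
\sigma(p)=\sum_i w(p_i),\qquad \OPT(M)=\min_{p\in P(M)}\sigma(p).
\]
The lemmas and Proposition~\ref{prop:prior} are proved in Section~\ref{sec:proofs}.

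\begin{lemma}\label{lem:tau}
There is $\tau\in(\ell,1]$ such that $g(p)=w(p)/p$ is strictly decreasing on $(0,\tau]$ and strictly increasing on $[\tau,1]$. Put $\lambda=g(\tau)$. If $\tau<1$, then $w'(\tau)=\lambda$. The convex envelope $\breve w$ of $w$ equals $\lambda p$ on $[0,\tau]$ and $w(p)$ on $[\tau,1]$.
\end{lemma}

Let $\kappa=1/\tau$. The \emph{excess} $e(p)=w(p)-\lambda p$ is nonnegative and vanishes only at $0$ and $\tau$. The \emph{convex relaxation} has value
\[
L(M)=\min_{p\in P(M)}\sum_i\breve w(p_i)\le \OPT(M).
\]

\paragraph{Prelec functions.}
Let $w(p)=\exp(-\beta s^\alpha)$ with $s=\ln(1/p)$, where $0<\alpha<1$ and $\beta>0$ \cite{Pre}. Then
\begin{equation}\label{eq:prelec}
\frac{d}{ds}\ln w'(p)=1-\alpha\beta s^{\alpha-1}-\frac{1-\alpha}{s}
\end{equation}
increases from $-\infty$ to $1$, so our assumptions hold. Minimizing $\ln g=s-\beta s^\alpha$ gives\footnote{This $\kappa$ is the slope $c$ of \cite[Section 4]{HBKL}. The closed form printed there is the value of $\ln c$ that solves their first-order condition.}
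\[
\kappa=\exp\big((\alpha\beta)^{1/(1-\alpha)}\big).
\]

\paragraph{Hardness.}
We call a problem \emph{hard to approximate} if, for some $\varepsilon>0$, no polynomial-time algorithm comes within a factor $1+\varepsilon$ of the optimum unless P${}={}$NP. All our reductions start from bounded three-dimensional matching (3DM). An instance has disjoint sets $X,Y,Z$ of size $m$ and triples $T\subseteq X\times Y\times Z$, with each element in at most three triples. Petrank \cite{Pet} proved that, for an absolute constant $\varepsilon_0>0$, it is NP-hard to distinguish \emph{yes-instances}, which have $m$ disjoint triples, from \emph{no-instances}, which have at most $(1-\varepsilon_0)m$.

For fixed $w$, each reduction has $O(m)$ people and an additive gap of $\Omega(m)$. A finite table of approximate values of $w$ therefore suffices to tell the two cases apart, and we need no computability assumption on $w$.

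\section{Perceived Harm Minimizing Allocations}\label{sec:harm}

We give the algorithm first and the lower bounds afterwards. Discard any people who belong to no base. Call a matroid \emph{uniformly dense at level $x$} if the constant vector $x\ones$ lies in its base polytope. The principal partition theorem \cite{F80,F05} provides, in polynomial time, a chain
\[
\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_J=S
\]
whose minors $M_j=(M|F_j)/F_{j-1}$ are uniformly dense at levels $0<x_1<\dots<x_J\le1$. Write $S_j=F_j\setminus F_{j-1}$ for the $j$th \emph{block} and $r_j=x_j|S_j|$ for the rank of $M_j$. A union of one base from each $M_j$ is a base of $M$, so allocations for the blocks combine into an allocation for $M$.

We need two lemmas. The first is a standard property of this partition.

\begin{lemma}\label{lem:lower}
$L(M)=\sum_j|S_j|\,\breve w(x_j)$.
\end{lemma}

A \emph{one-unit lottery} is a probability vector $v$ with finitely many entries. Note that $\sigma(v)\ge\lambda$.

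\begin{lemma}\label{lem:lift}
Fix a rational one-unit lottery $v$. Given a matroid of rank $r$ that is uniformly dense at a level $x\le\tau$, one can find in polynomial time an allocation $p$ with $\sigma(p)\le r\,\sigma(v)$.
\end{lemma}

\begin{theorem}\label{thm:alg}
Fix a rational one-unit lottery $v$. There is a polynomial-time algorithm that, given any matroid $M$, returns $p\in P(M)$ with
\[
\sigma(p)\le\frac{\sigma(v)}{\lambda}\,L(M).
\]
\end{theorem}

\begin{proof}
Fix a rational $\tau'\in(0,\tau]$ with $g(\tau')\le\sigma(v)$. If $\sigma(v)>\lambda$, one exists by continuity. Otherwise every nonzero entry of $v$ equals $\tau$, so $\tau$ is rational and we take $\tau'=\tau$.

On each block with $x_j\le\tau'$, apply Lemma~\ref{lem:lift}. On each other block, give everyone risk $x_j$. A block with $x_j\le\tau$ contributes $\lambda r_j$ to the sum in Lemma~\ref{lem:lower}. Its perceived harm is at most $r_j\sigma(v)$, either by Lemma~\ref{lem:lift} or because it equals $r_jg(x_j)\le r_jg(\tau')$. A block with $x_j>\tau$ has perceived harm exactly $|S_j|\breve w(x_j)$. Summing over the blocks proves the claim.
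\end{proof}

\begin{corollary}\label{cor:gap}
Let $\rho=\inf_v\sigma(v)/\lambda$, taken over all one-unit lotteries.
\begin{enumerate}
\item If $\kappa$ is an integer, an optimal allocation for any matroid can be found in polynomial time. It depends on $w$ only through $\kappa$.
\item The maximum of $\OPT(M)/L(M)$ over all matroids is $\rho$. It is attained by one unit with $\lceil\kappa\rceil$ eligible people, and it equals $1$ if and only if $\kappa$ is an integer.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $v=(1/\kappa,\dots,1/\kappa)$, which has $\sigma(v)=\lambda$. For the second, rational lotteries approach the infimum, so $\OPT\le\rho L$ on every matroid. The stated instance has $L=\lambda$ and $\OPT\ge\rho\lambda$, so equality holds there. If $\rho=1$, every nonzero entry of its optimal allocation equals $\tau$, and $\kappa$ is an integer.
\end{proof}

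We turn to non-integer $\kappa$. Let $k=\lfloor\kappa\rfloor\ge1$, so that $k\tau<1<(k+1)\tau$. A team that must carry a whole unit at close to the ideal rate needs $k+1$ members at risk, and these members then have room for some additional risk. The next lemma makes this precise. Call a probability \emph{high} if it is at least $\ell$, and \emph{low} otherwise.

\begin{lemma}\label{lem:team}
Suppose $\kappa$ is not an integer. There is a nonempty open interval $I\subseteq(1/(k+1),\tau)$ with the following property. For $q\in I$, put $h(p)=w(p)-w'(q)p$ and $\mu=h(q)$. For every $\eta>0$ there is $\gamma>0$ such that:
\begin{enumerate}
\item $h\ge0$, and $h(p)\ge\gamma$ whenever $p>\eta$.
\item Every finite family of probabilities with $\sum_i p_i\ge1$ has $\sum_i h(p_i)\ge(k+1)\mu$.
\item If such a family has $\sum_i h(p_i)<(k+1)\mu+\gamma$, then exactly $k+1$ entries are high, the low entries sum to at most $\eta$, and $\sum_i p_i\le(k+1)q+\eta$.
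\end{enumerate}
\end{lemma}

Since $q$ can be anywhere in an interval, we can choose it to suit the reduction, whatever the arithmetic of $\tau$.

\begin{theorem}\label{thm:hard}
If $\kappa$ is not an integer, minimizing perceived harm is hard to approximate. This holds on eligibility graphs whose degrees are bounded by a constant depending on $w$, and in which each unit has a person eligible for that unit alone.
\end{theorem}

\begin{proof}
The numbers $R/(A+\frac1{k+2})$, for positive integers $A$ and $R$, are dense in $(0,\infty)$. So we can fix $q\in I$ and $A,R$ such that
\[
R=Aa+\delta,\qquad\text{where } a=(k+1)q-1\ \text{ and }\ \delta=\frac{a}{k+2}.
\]
Here $0<a<q$. Take $\eta=\delta/(A+R+4)$, and let $\gamma$ be given by Lemma~\ref{lem:team}.

\emph{Construction.} Given a 3DM instance, create a \emph{site} with $R$ units for each member of $Y\cup Z\cup(X\times\{1,\dots,k\})$. Next create the following disjoint \emph{teams} of people. Each team has one further unit of its own, for which exactly its members are eligible.
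\begin{itemize}
\item Each site has $A$ \emph{resident teams}. Each has $k+1$ \emph{residents}, who are also eligible for the units of that site.
\item Each $x\in X$ has a \emph{visiting team}. It has $k$ \emph{regulars}, the $j$th of whom is eligible for the units of site $(x,j)$. It also has a \emph{candidate} for each triple $(x,y,z)\in T$, who is eligible for the units of sites $y$ and $z$.
\end{itemize}
Finally, give every unit an \emph{understudy} who is eligible for it alone. The understudy of a team's unit counts as an additional member of that team. The understudies of site units belong to no team. All degrees are bounded, and $n=O(m)$.

Let $N$ be the number of teams. Every allocation gives each team a total risk of at least $1$. By Lemma~\ref{lem:team},
\begin{equation}\label{eq:base}
\sigma(p)=w'(q)r+\sum_i h(p_i)\ \ge\ \sigma_0:=w'(q)r+N(k+1)\mu.
\end{equation}

\emph{Yes-instances.} Take a perfect matching. Form a pool of all residents, all regulars, and the candidates of the matched triples. Each resident takes $a/(k+1)$ from their site, each regular takes $\delta$ from theirs, and each chosen candidate takes $\delta$ from each of their two sites. These amounts are drawn evenly from a site's units. Every site gives out exactly $Aa+\delta=R$.

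Each team now has $k+1$ pool members, who together carry $a<q$. Since $(k+1)q-a=1$, the team's own unit can be divided so as to bring each of them to risk exactly $q$. This allocation attains $\sigma_0$.

\emph{No-instances.} Let $p$ be any allocation. Call a team \emph{bad} if its sum of $h(p_i)$ is at least $(k+1)\mu+\gamma$. Call the understudy of a site unit \emph{bad} if their risk exceeds $\eta$. If there are $b$ bad teams and understudies in total, then $\sigma(p)\ge\sigma_0+\gamma b$, as in \eqref{eq:base}.

Call a site \emph{clean} if none of its understudies is bad and no bad team has a member eligible there. A team touches at most $k+6$ sites, so the number $u$ of unclean sites satisfies $u\le(k+6)b$.

At a clean site, some eligible regular or candidate has high risk. To see this, suppose otherwise. Each resident team takes at most $a+\eta$ from the site, because it carries at most $(k+1)q+\eta$ in total and $1$ of that comes from its own unit. Each of the $R$ understudies takes at most $\eta$. At most three visiting teams touch the site, and each takes at most $\eta$, through its low members. The total is at most $Aa+(A+R+3)\eta<R$, a contradiction.

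Call $x\in X$ \emph{clean} if all $k$ sites $(x,j)$ are clean. At most $u$ elements of $X$ are unclean. If $x$ is clean, its team is not bad and its $k$ regulars are all high, so at most one of its candidates is high. Let $T'$ consist of the triples that have a high candidate and a clean $x$. These triples have distinct $X$-coordinates.

An element of $Y$ missed by $T'$ is an unclean site or lies in a triple with an unclean $x$. So $T'$ misses at most $u+3u$ elements of $Y$, and likewise of $Z$. Mark one triple of $T'$ for each covered element of $Y$. Separately, mark one for each covered element of $Z$. The triples marked both times are disjoint, and there are at least $2(m-4u)-|T'|\ge m-8u$ of them.

In a no-instance this forces $8u\ge\varepsilon_0m$. Therefore
\[
\OPT\ge\sigma_0+\frac{\gamma\varepsilon_0}{8(k+6)}\,m.
\]
Since $0<\sigma_0\le n=O(m)$, the two cases differ by a constant factor.
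\end{proof}

Corollary~\ref{cor:gap} and Theorem~\ref{thm:hard} give the dichotomy. We next measure how quickly hardness sets in as $\kappa$ leaves an integer. This uses a rounding lemma.

\begin{lemma}\label{lem:round}
In a 3DM instance, put a nonnegative weight on each incidence between a triple and one of its elements. Call an element \emph{balanced} if its total weight lies in $[0.32,0.35]$. Call a triple \emph{balanced} if its total weight is at most $0.02$ or at least $0.98$. In a no-instance, the number of unbalanced elements and triples is at least $\varepsilon_0m/3$.
\end{lemma}

\begin{theorem}\label{thm:near}
Fix $\alpha\in(0,1)$ and an integer $K\ge2$. There are $c,C,\theta_0>0$ such that the following holds for every Prelec function with this $\alpha$ and with $\theta=|\kappa-K|\in(0,\theta_0)$. A factor $1+C\theta^2$ is achievable in polynomial time on all matroids. A factor $1+c\theta^2$ is not, even on eligibility graphs, unless P${}={}$NP.
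\end{theorem}

\begin{proof}
All implied constants depend only on $\alpha$ and $K$. For small $\theta_0$, the parameter $\beta$ lies in a small compact interval, and $\tau=1/K+O(\theta)$. At $p=\tau$, the expression \eqref{eq:prelec} equals $-(1-\alpha)/s$, so $w''(\tau)>0$. Hence $e(p)=\Theta((p-\tau)^2)$ on a fixed neighborhood of $1/K$. Also $e(p)\ge p$ on a fixed neighborhood of $0$, and $e$ is bounded away from zero elsewhere, by compactness. Thus, for some $c_1>0$,
\begin{equation}\label{eq:quad}
e(p)\ge c_1\dist(p,\{0,\tau\})^2\qquad(0\le p\le1).
\end{equation}
Theorem~\ref{thm:alg} with $v=(1/K,\dots,1/K)$ gives the factor $1+Ke(1/K)/\lambda=1+O(\theta^2)$.

For the lower bound, choose
\[
R=\lceil 1/(3\theta)\rceil,\ N=KR\quad\text{if }\kappa<K;\qquad
R=\lceil 2/(3\theta)\rceil,\ N=KR+1\quad\text{if }\kappa>K.
\]
In both cases $|N-R\kappa-\frac13|\le\theta$. Give each 3DM element $R$ units, and a group of $N$ people eligible for them. Give each triple one unit, and a group of $K$ people eligible for it alone. The groups of a triple's three elements are also eligible for its unit. Then $r=\Theta(m/\theta)$, and $\sigma(p)=\lambda r+\sum_i e(p_i)$.

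In a yes-instance, each unmatched triple splits its unit evenly within its own group. Each matched triple gives $1/K$ to each of $K-1$ members of its group, and $1/(3K)$ to the group of each of its elements. The group of an element shares its total evenly, at risk $(R+\frac1{3K})/N=\tau+O(\theta/N)$. The total excess is $O(\theta^2m)$.

In a no-instance, take any division of the units. Weight each incidence by $\kappa$ times the share of the triple's unit that goes to the element's group. Call a group of $d$ people \emph{bad} if its total risk is farther than $\tau/100$ from $\{0,\tau,\dots,d\tau\}$. By \eqref{eq:quad} and the Cauchy--Schwarz inequality, a bad group has excess at least $c_1(\tau/100)^2/d=\Omega(\theta)$.

Suppose $\theta_0\le0.003$. An element of total weight $z\ge0$ has a group with total risk $\tau(R\kappa+z)$. If this group is not bad, then $R\kappa+z$ is within $0.01$ of an integer that is at most $N$. That integer must be $N$, so $z\in[0.32,0.35]$. A triple of total weight $z$ has a group with total risk $\tau(\kappa-z)$. If this group is not bad, then $z$ is within $0.02$ of an integer. So every unbalanced element or triple has a bad group, and Lemma~\ref{lem:round} gives total excess $\Omega(\theta m)$.

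For small $\theta$, the two cases differ by $\Omega(\theta m)$ out of a total of $\Theta(m/\theta)$. This is a factor of $1+\Omega(\theta^2)$.
\end{proof}

\subsection{Heterogeneous Priorities}

Heidari et al.\ also consider the objective $\sum_i t_iw(p_i)$, where $t_i>0$ is the priority of person $i$. They find that priorities do little to change the shape of the optimum. Under eligibility constraints, arbitrarily small differences in priority can change its complexity.

\begin{proposition}\label{prop:prior}
If $\kappa=1$, a base of least total priority is optimal on every matroid. If $\kappa>1$, then for every $\varepsilon>0$ there is a rational $t\in(1,1+\varepsilon)$ such that the problem with priorities in $\{1,t\}$ is hard to approximate on eligibility graphs of bounded degree.
\end{proposition}

\subsection{Examples and Discussion}

\paragraph{Tiers of risk.}
When $\kappa$ is an integer, the optimum of Corollary~\ref{cor:gap} has a simple form. In a block with $x_j>1/\kappa$, everyone has risk $x_j$. In any other block, the policy prepares $\kappa$ disjoint rosters, draws one at random, and spares everyone on no roster. Scarce qualifications can therefore produce several tiers of risk among people of equal priority.

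\paragraph{A coin toss as a template.}
For Prelec functions with $\beta=1$, we have $1<\kappa<\exp(\exp(-1))<2$. The problem is thus hard for every $\alpha\in(0,1)$. On the other hand, Theorem~\ref{thm:alg} applies to the two-person coin toss highlighted in \cite{HBKL}, and gives the factor $2w(1/2)/\lambda$ on every matroid. For $\alpha=0.65$ we have $\kappa\approx1.34$, and the factor is below $1.07$.

\section{Perceived Benefit Maximizing Allocations}\label{sec:benefit}

Now let the units be benefits, so that the goal is to maximize $\sigma$ over $P(M)$. The function $\bar w(p)=1-w(1-p)$ satisfies the assumptions of Section~\ref{sec:model}. Let $\bar\kappa$ be its ideal pool size.

\begin{theorem}\label{thm:benefit}
If $\bar\kappa$ is an integer, a perceived benefit maximizing allocation can be found in polynomial time on every matroid. Otherwise the problem is hard to approximate, even on eligibility graphs of bounded degree.
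\end{theorem}

\begin{proof}
The bases of the dual matroid $M^*$ are the complements of the bases of $M$. So $p\in P(M)$ if and only if $\ones-p\in P(M^*)$, and
\begin{equation}\label{eq:dual}
\sum_i w(p_i)=n-\sum_i\bar w(1-p_i).
\end{equation}
The first claim follows by applying Corollary~\ref{cor:gap} to $\bar w$ and $M^*$.

For the second, take an instance from Theorem~\ref{thm:hard} for $\bar w$. We realize its dual as an eligibility graph, using the standard duality for fundamental transversal matroids. Call the people who are not understudies \emph{ordinary}, and let $G$ be the eligibility graph between the units and the ordinary people. A base is obtained by choosing a matching in $G$ and taking the matched people, together with the understudies of the unmatched units.

Build a new instance on the same people, with one unit for each ordinary person $i$. Those eligible for it are $i$ and the understudies of the neighbors of $i$ in $G$. A base of the new instance is obtained by choosing a matching in $G$ and taking the unmatched ordinary people, together with the understudies of the matched units. These are exactly the complements of the old bases. Degrees remain bounded. By \eqref{eq:dual}, the additive gap of $\Omega(m)$ is preserved, and the total benefit is at most $n=O(m)$.
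\end{proof}

\subsection{Examples and Discussion}

The hunting permits discussed in \cite{HBKL} fit this setting when each permit is valid in one district and each applicant will accept only some districts. Here $\bar\kappa$ is the ideal number of lottery entrants per loser. For Prelec functions with $\beta=1$, we have $w(p)>p$ exactly when $0<p<\exp(-1)$. The minimum of $\bar w(p)/p$ is therefore below $1$, and it is attained in $(1-\exp(-1),1)$. Hence $1<\bar\kappa<2$, and the benefit problem is also hard for every $\alpha\in(0,1)$.

\section{Conclusion and Future Directions}\label{sec:end}

Without eligibility constraints, the ideal pool size tells us how many people to put at risk. With them, it also decides whether the best lottery can be found efficiently. We have determined the best approximation ratio only near the integers $K\ge2$, for Prelec functions, and up to a constant factor in its distance from $1$. Its exact value for non-integer $\kappa$ remains open. We also do not know whether $\kappa=3/2$ stays hard when each person is eligible for only two units.

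\section{Remaining Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:tau}}
Let $\mu(p)=w(p)-pw'(p)$, so that $g'(p)=-\mu(p)/p^2$. Strict concavity and $w(0)=0$ give $\mu>0$ on $(0,\ell]$. For $\ell\le p<p'<1$, strict convexity gives
\[
\mu(p')-\mu(p)=\big[w(p')-w(p)-(p'-p)w'(p')\big]-p\big[w'(p')-w'(p)\big]<0.
\]
Let $\tau$ be the zero of $\mu$ in $(\ell,1)$, or $1$ if there is none. The claims about $g$ and $w'(\tau)$ follow. The function $\breve w$ in the statement is then convex and at most $w$. Any convex function below $w$ lies below the chord $\lambda p$ on $[0,\tau]$, so $\breve w$ is the envelope. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}
The allocation equal to $x_j$ on each $S_j$ attains the stated value. Conversely, let $p\in P(M)$ and put $\Delta_j=p(F_j)-\rk(F_j)\le0$, so that $\Delta_0=\Delta_J=0$. If $x_J=1$, then $p(S_J)=|S_J|-\Delta_{J-1}$ forces $p=1$ on $S_J$ and $\Delta_{J-1}=0$. We may therefore drop that block and assume $x_J<1$. The slopes $s_j=\breve w'(x_j)$ are nondecreasing, and convexity gives
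\[
\sum_i\breve w(p_i)-\sum_j|S_j|\breve w(x_j)\ \ge\ \sum_j s_j(\Delta_j-\Delta_{j-1})=\sum_{j<J}(s_j-s_{j+1})\Delta_j\ \ge\ 0.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}
Let $d=1/x$ and $f=\lfloor d\rfloor$. Edmonds' theorem \cite{E65,Sch} says that a matroid of rank $r$ on $S$ has $f$ disjoint bases if and only if $|S\setminus A|\ge f\,(r-\rk(A))$ for every $A\subseteq S$, and that they can then be found in polynomial time. Uniform density gives $r-\rk(A)\le x|S\setminus A|$. So we can find disjoint bases $B_1,\dots,B_f$.

Order the entries of $v$ as $v_1\ge v_2\ge\cdots$, and pad with zeros. The piecewise linear function
\[
\Phi(y)=dy+\sum_{j\le f}(v_j-y)^+
\]
satisfies $\Phi(0)\le1\le\Phi(x)$. Let $y\in[0,x]$ be the least solution of $\Phi(y)=1$, and put
\[
p=dy\cdot(x\ones)+\sum_{j\le f}(v_j-y)^+\,\ones_{B_j}.
\]
This is a convex combination of points of the base polytope, so it is an allocation.

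We claim that $v_{f+1}\le y$. Otherwise
\[
1=\Phi(y)=\sum_{j\le f}v_j+(d-f)y<\sum_{j\le f+1}v_j\le1,
\]
which is absurd. So $H=\{j:v_j>y\}$ is contained in $\{1,\dots,f\}$. For $j\in H$, the $r$ people in $B_j$ have risk $v_j$. Everyone else has risk $y$, and together they carry $r\sum_{j\notin H}v_j$. If $y=0$, this gives $\sigma(p)=r\sigma(v)$. If $y>0$, then
\[
\sigma(p)=r\sum_{j\in H}w(v_j)+r\,g(y)\sum_{j\notin H}v_j\le r\,\sigma(v),
\]
because $g(y)\le g(v_j)$ whenever $0<v_j\le y\le\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:team}}
Put $c=e(\ell)/\ell>0$. By concavity, $e(p)\ge cp$ on $[0,\ell]$. Put $b=(1-k\tau)/2>0$, note that $\tau+b/k<1$, and let
\[
c_0=\min\{cb,\ e(\tau+b/k)\}>0.
\]
By the proof of Lemma~\ref{lem:tau}, $\mu=w(q)-qw'(q)$ is positive for $q<\tau$ and tends to $0$ as $q\uparrow\tau$. Choose $I=(q_0,\tau)$, with $q_0>\max\{\ell,1/(k+1)\}$, so that $(k+2)\mu\le c_0$ on $I$.

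Fix $q\in I$. Since $w'(q)<\lambda$, we have $h\ge e\ge0$. On $[\ell,1]$, the function $h$ is strictly convex and has its minimum $\mu$ at $q$. We may assume $\eta<1-q$. Set
\[
\gamma=\min\Big\{\mu,\ \frac{c\eta}2,\ h\Big(q+\frac{\eta}{2k+2}\Big)-\mu\Big\}>0.
\]
If $p>\eta$, then $h(p)\ge\min\{\mu,c\eta\}\ge\gamma$. This proves part 1.

Now take a family with sum at least $1$, and let $s$ be the sum of its low entries.
\begin{itemize}
\item Suppose at most $k$ entries are high. Either $s\ge b$, or the high entries sum to more than $k\tau+b$ and one of them exceeds $\tau+b/k$. Since $e$ increases on $[\tau,1]$, both cases give $\sum_i h(p_i)\ge c_0\ge(k+2)\mu$.
\item Suppose at least $k+2$ entries are high. Then $\sum_i h(p_i)\ge(k+2)\mu$.
\item Suppose exactly $k+1$ entries are high, with mean $\bar p$. By convexity, $\sum_i h(p_i)\ge(k+1)h(\bar p)+cs\ge(k+1)\mu$.
\end{itemize}
This proves part 2. Under the hypothesis of part 3, only the last case can occur, and the choice of $\gamma$ forces $s\le\eta/2$ and $\bar p\le q+\eta/(2k+2)$. Part 3 follows. \qed

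\subsection{Proof of Lemma~\ref{lem:round}}
Let $T'$ consist of the triples of weight at least $0.98$ whose three elements are all balanced. If two of them intersected, they would put weight at least $1.96$ on at most five elements, whose total weight is at most $1.75$. So $T'$ is a matching.

Suppose that $x\in X$, the triples containing it, and all their elements are balanced. Since $3\cdot0.02<0.32$, one of these triples has weight at least $0.98$, and so belongs to $T'$. An unbalanced element or triple violates this supposition for at most three choices of $x$. If there are $b$ of them, then $m-3b\le|T'|\le(1-\varepsilon_0)m$. \qed

\subsection{Proof of Proposition~\ref{prop:prior}}
If $\kappa=1$, then $w(p)\ge p$ for all $p$. Hence $\sum_i t_iw(p_i)\ge\sum_i t_ip_i$, which is at least the least total priority of a base. That base attains the bound, and the greedy algorithm finds it.

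Suppose $\kappa>1$. By density, choose positive integers $A,R$ such that $q=(R-\tau/3)/A$ lies in $(\tau,1)$ and $t=w'(q)/\lambda$ lies in $(1,1+\varepsilon)$. By Lemma~\ref{lem:tau}, the function $h(p)=w(p)-w'(q)p$ has $q$ as its unique minimizer on $[0,1]$.

Give each 3DM element $R$ units, and $A$ residents of priority $1$ who are eligible for them. Since $R<A+1$, an outcome exists. Give each triple one person of priority $t$, eligible for the units of its three elements. The objective is
\[
w'(q)r+\sum_{\text{residents}}h(p_i)+t\sum_{\text{triples}}e(p_i)\ \ge\ \sigma_0:=w'(q)r+3mA\,h(q).
\]
In a yes-instance, let the person of each matched triple take $\tau/3$ from each of its elements, and give every resident risk $q$. This attains $\sigma_0$.

In a no-instance, weight each incidence by $\kappa$ times the risk that the triple's person takes from the element. An unbalanced element has a resident whose risk differs from $q$ by at least $\tau/(100A)$. The person of an unbalanced triple has risk in $[0.02\tau,0.98\tau]$. By compactness, each of these people adds at least a fixed positive amount to the objective above $\sigma_0$. Lemma~\ref{lem:round} then gives a gap of $\Omega(m)$, out of a total of $O(m)$.

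Finally, replacing $t$ by a rational $t'$ changes each objective value by at most $3m|t-t'|$. The gap survives when $t'$ is close enough to $t$. \qed

\end{document}
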